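# EXACT LIMITS OF ON-LINE ESTIMATION OF HAMMERSTEIN SYSTEM NONLINEARITY AT ALL POINTS SIMULTANEOUSLY

Claude

*Autonomous unpublished manuscript*

An on-line estimate may be evaluated at points chosen after the data have been seen, so its error matters at all points simultaneously. We describe this error by a *profile*, which assigns to each Hausdorff dimension an asymptotic error level that is almost surely exceeded only on a set of at most that dimension. We consider a stable Hammerstein system with a nonconstant nonlinearity from a known Hölder ball of order $\nu$, an i.i.d. input with a continuous positive density on an interval, and white Gaussian noise. One inequality characterizes all attainable profiles, with exact constants. It is necessary for every algorithm whose estimates have at most countably many discontinuities. It is sufficient for an on-line algorithm that knows neither the dynamics, nor the input density, nor the noise variance. In particular, keeping the optimal rate at fixed points increases the best error guaranteed at all points by exactly the factor $2^{1/(2\nu+1)}$.

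**Keywords:** Hammerstein systems, on-line nonparametric identification, exact constants, Hausdorff dimension, lower bounds.

## 1. Introduction

Recursive kernel algorithms recover the nonlinearity of a Hammerstein system at points fixed before the experiment (Greblicki and Pawlak, 1989; Greblicki, 2002). Śliwiński (2010) removed this restriction by updating wavelet coefficients instead of function values, so that the estimate is available at any point and at any moment. He proved the rate $k^{-\nu/(2\nu+1)}$, which is optimal (Stone, 1980), when the nonlinearity and the input density both have smoothness $\nu$. For memoryless systems, rate-optimal one-pass series estimates with small memory were later studied by Zhang and Simon (2021) and Quan and Lin (2022).

A rate in probability at a fixed point does not cover a point selected in view of the data, such as the location of an apparent peak. We therefore ask how large the error must be at exceptional points, how many such points there must be, and whether accuracy there conflicts with accuracy at typical points.

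Several parts of this question have been studied:

- *The worst point.* Korostelev (1993) and Donoho (1994) found the exact minimax error in the uniform norm, which is of order $(\ln k/k)^{\nu/(2\nu+1)}$. Bertin (2004) and Gaïffas (2007) treated random designs.
- *One error level.* Korostelev (1996) minimized the probability of a large deviation of a prescribed size.
- *One random process.* Orey and Taylor (1974) computed the dimension of the points where Brownian increments are unusually large. Khoshnevisan *et al.* (2000) developed a general theory of such sets.
- *Two risks.* Cai *et al.* (2007) showed that the exact minimax integrated squared error is incompatible with the optimal pointwise rate.

We determine the complete trade-off among all error levels. Express the error in units of the Korostelev–Donoho bound, and let $\eta(a)$ be a level that is exceeded asymptotically only on a set of dimension at most $1-a^2$. Under the assumptions of Section 2, with Gaussian noise, a nondecreasing function $\eta$ can be guaranteed if and only if

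$$\eta(a)+\eta(b)\ \ge\ 2\Big(\frac{a+b}{2}\Big)^{2\nu/(2\nu+1)}\qquad\text{for all } a,b\in(0,1]. \tag{1}$$

Necessity holds even for off-line algorithms that know everything except the nonlinearity, provided their estimates have at most countably many discontinuities. Sufficiency is shown by an on-line algorithm. To our knowledge, the result is new also for ordinary regression, that is, for a system without dynamics.

## 2. Problem statement

The measurements $(x_k,y_k)$, $k=1,2,\dots$, come from the system

$$y_k=\sum_{i\ge0}\lambda_i\,m(x_{k-i})+z_k .$$

As usual, we estimate $\mu(x)=E(y_k\mid x_k=x)=\lambda_0m(x)+Em(x_1)\sum_{i>0}\lambda_i$. For $\nu>0$ put $\ell=\lceil\nu\rceil-1$, $\gamma=\nu-\ell$, $r=2\nu/(2\nu+1)$ and

$$[F]=\sup_{x\ne x'}\frac{|F^{(\ell)}(x)-F^{(\ell)}(x')|}{|x-x'|^{\gamma}} .$$

We assume the following:

1. The nonlinearity $\mu$ is not constant on $[0,1]$, and $[\mu]\le L$. The numbers $\nu$ and $L>0$ are known.
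2. The impulse response satisfies $\lambda_0\neq0$ and $\sum_i|\lambda_i|<\infty$.
3. The input $\{x_k,\,k\in\mathbb Z\}$ is i.i.d. on $[0,1]$, with a continuous and strictly positive density $f$.
4. The noise is i.i.d. and independent of the input. It has zero mean and variance $\sigma^2>0$, and $Ee^{c|z_1|}<\infty$ for some $c>0$.

An *algorithm* is a sequence of estimates $\hat\mu_k(x)$, possibly randomized, that are jointly measurable in $x$ and the first $k$ measurements and have at most countably many discontinuities in $x$.

We use one fact from optimal recovery (Donoho, 1994; Leonov, 1997). Among the functions on $\mathbb R$ with $[g]\le1$ and $g(0)=1$, there is one of least $L^2$ norm $\|g\|$, and it has compact support. From now on $g$ denotes this function. For $\nu\le1$ it is $(1-|x|^\nu)_+$.

Let $\theta_i=\lambda_i/\lambda_0$ and $v=\sigma^2/\sum_i\theta_i^2$, and define

$$\varepsilon_k(x)=\Big(\frac{2v\ln k}{(2\nu+1)\,k f(x)}\Big)^{1/2},\qquad \psi_k(x)=L^{1-r}\Big(\frac{\varepsilon_k(x)}{\|g\|}\Big)^{r}. \tag{2}$$

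For a memoryless system with a uniform input, $\psi_k$ is the Korostelev–Donoho bound. The normalized asymptotic error is

$$e(x)=\limsup_{k\to\infty}\frac{|\hat\mu_k(x)-\mu(x)|}{\psi_k(x)},\qquad x\in(0,1).$$

**Definition 1.** Let $\eta:(0,1]\to[0,\infty)$ be nondecreasing. For a given system, an algorithm *has the profile* $\eta$ if, almost surely,

$$\sup_{x}e(x)\le\eta(1)\qquad\text{and}\qquad \dim\{x:e(x)>\eta(a)\}\le1-a^2\ \text{ for all }a\in(0,1),$$

where $\dim$ is the Hausdorff dimension.

Thus $\eta(1)$ bounds the error at every point, while $\eta(0+)$ bounds it at almost every point.

## 3. On-line algorithm

Fix a nondecreasing $\eta\ge0$ satisfying (1). The algorithm has three subroutines. Any quantity that is undefined, for example because a denominator vanishes, is set to zero.

The *first subroutine* removes the influence of the dynamics. It adapts the one-step backfitting idea from additive regression (Linton, 1997). For each $n$, divide $[0,1]$ into $n$ equal intervals and use the indices $2^{n-1}<t\le2^n-n$ to compute:

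- the average $\bar y$ of $y_t$;
- for $0\le i\le n$, the average $G_i(x)$ of $y_{t+i}-\bar y$ over those $t$ for which $x_t$ lies in the same interval as $x$.

Put $\hat\theta_i=\int_0^1G_iG_0\big/\int_0^1G_0^2$ and $\hat\alpha_i=\hat\theta_i/\sum_{l\le n}\hat\theta_l^2$. In the next epoch, $2^n<t\le2^{n+1}$, form

$$w_t=\bar y+\sum_{i=0}^n\hat\alpha_i\Big[y_{t+i}-\bar y-\sum_{0\le l\le n,\ l\ne i}G_l(x_{t+i-l})\Big]. \tag{3}$$

Let $\hat v$ be the average of $(w_t-\bar y-G_0(x_t))^2$ over the last completed epoch.

The *second subroutine* updates expansion coefficients. As in the algorithm of Śliwiński (2010), each scale starts from zero at a threshold time. Scale $M\ge1$ consists of the dyadic bins $I$ of length $\beta=2^{-M}$, and its threshold is $\kappa_M=\lfloor2^{(2\nu+1)M}/M\rfloor$.

Take the vector of orthonormal Legendre polynomials on $[0,1]$ of degrees $0,\dots,\ell$. Transfer it to $I$ by an affine change of the argument, extend it by zero, and call the result $\varphi_I$. These are the multiwavelet scaling functions of Alpert (1993). Accumulate recursively

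$$\Gamma_I=\sum_{\kappa_M<t\le k}\varphi_I(x_t)\varphi_I(x_t)^{\top},\qquad Z_I=\sum_{\kappa_M<t\le k}\varphi_I(x_t)\,w_t .$$

At time $k$ the scale in use is $M=\lfloor\log_2k/(2\nu+1)\rfloor$, and coarser scales are discarded. For $x\in I$ set

$$\tilde\mu_k(x)=\varphi_I(x)^{\top}\Gamma_I^{-1}Z_I,\qquad \hat f(x)=\frac{(\Gamma_I)_{00}}{(k-\kappa_M)\beta}. \tag{4}$$

The *third subroutine* evaluates the estimate. Obtain $\hat\varepsilon$ and $\hat\psi$ from (2) by substituting $\hat v$ and $\hat f$. Let $K=g/\int g$. For $c>0$ put

$$h_c=\Big(\frac{c\,\hat\varepsilon(x)}{L\|g\|}\Big)^{\frac{2}{2\nu+1}},\qquad T_c(x)=\frac1{h_c}\int_0^1K\Big(\frac{x'-x}{h_c}\Big)\tilde\mu_k(x')\,dx'.$$

Let $\tau_c(a)=(1-r)c^r+rc^{r-1}a$ be the tangent to $a\mapsto a^r$ at $c$. With $J=\lceil\ln\ln k\rceil$, and with $a,b$ running over $\{1/J,2/J,\dots,1\}$, the estimate is

$$\hat\mu_k(x)=\min_a\max_b\Big\{T_{(a+b)/2}(x)+\big[\eta(a)-\tau_{(a+b)/2}(a)\big]\hat\psi(x)\Big\}. \tag{5}$$

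Juditsky and Nemirovski (2020) used min–max combinations of affine estimates indexed by pairs of convex sets. Here the indices are pairs of noise levels.

Formulas (4) and (5) are applied to a copy of the coefficients made at the *refresh times* $k=\lceil e^{\sqrt j}\rceil$, $j=1,2,\dots$. A query at any moment is answered from the latest available copy.

**Remark 1.** The algorithm keeps $\mathcal O((k\ln k)^{1/(2\nu+1)})$ real numbers. The only measurements among them are the last $\mathcal O(\ln k)$ pairs, which the first subroutine needs. It does not use $f$, $\sigma$ or $\{\lambda_i\}$.

**3.1. Algorithm properties.** The first theorem shows that (1) is sufficient.

**Theorem 1.** *Let Assumptions 1–4 hold, and let a nondecreasing $\eta\ge0$ satisfy (1). Then the algorithm (3)–(5) has the profile $\eta$. Moreover, for every $a\in(0,1]$ and every fixed compact set $Q\subset(0,1)$ of upper box dimension at most $a^2$,*

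$$\limsup_{k\to\infty}\ \sup_{x\in Q}\frac{|\hat\mu_k(x)-\mu(x)|}{\psi_k(x)}\le\eta(a)\quad\text{almost surely.}$$

The second theorem shows that (1) is necessary. Here the algorithm may store all the data and may know $f$, $\sigma$ and $\{\lambda_i\}$.

**Theorem 2.** *Fix the dynamics, the input density and a Gaussian noise satisfying Assumptions 2–4. If an algorithm has the profile $\eta$ for every nonlinearity satisfying Assumption 1, then $\eta$ satisfies (1).*

The last theorem compares preselected points with arbitrary ones. Put $\eta^*(a)=2^{1/(2\nu+1)}a^r$. This function satisfies (1), because $a^r+b^r\ge(a+b)^r$.

**Theorem 3.**

*(i) In the setting of Theorem 2, suppose that $(\hat\mu_k(x)-\mu(x))/\psi_k(x)\to0$ in probability for every admissible nonlinearity and every fixed $x\in(0,1)$. Let $b\in(0,1)$ and $0\le c<\eta^*(b)$. Then, for some admissible nonlinearity, $\dim\{x:e(x)\ge c\}\ge1-b^2$ almost surely. In particular, no bound on $\sup_xe(x)$ below $2^{1/(2\nu+1)}$ can be guaranteed.*

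*(ii) Let Assumptions 1–4 hold. Compute (5) with $\eta=\eta^*$, and let $\mu_k^*(x)$ be $\tilde\mu_k(x)$ clipped to the interval $\hat\mu_k(x)\pm2\eta^*(1/J)\hat\psi(x)$. Then $\mu^*_k$ has the profile $\eta^*$. In addition, for every fixed $x\in(0,1)$,*

$$\mu^*_k(x)=\mu(x)+\mathcal O\big(k^{-\nu/(2\nu+1)}\big)\quad\text{in probability.}$$

*Proof.* See Appendix. ■

For Gaussian noise, the theorems have the following consequences:

- *The best level for one dimension.* Taking $a=b$ in (1) gives $\eta(a)\ge a^r$. The tangent $\tau_a$ satisfies (1) by concavity, so this value is attained.
- *No algorithm is best for two dimensions.* By strict concavity, a solution of (1) equals $a^r$ for at most one $a$.
- *Optimality at the worst point loses the pointwise rate.* An algorithm that guarantees $\sup_xe(x)\le1$ cannot have the rate $k^{-\nu/(2\nu+1)}$ for all admissible $\mu$ and all fixed $x$.
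- *On-line operation costs nothing.* Storing the data or knowing the dynamics does not enlarge the set of attainable profiles.

**3.2. Illustration.** Take $\nu=1$ and $\lambda_i=2^{-i}$. Then $K(x)=(1-|x|)_+$, $v=3\sigma^2/4$ and $\psi_k(x)=(Lv\ln k/(kf(x)))^{1/3}$. Table 1 compares two attainable profiles with the lower envelope of all of them. Compensating for the factor $2^{1/3}$ takes, asymptotically, twice as many measurements.

Table 1. Error levels for Lipschitz nonlinearities.

| Profile | Almost every point ($a\to0$) | Outside dimension $3/4$ ($a=1/2$) | Every point ($a=1$) |
|---|---|---|---|
| $\tau_1(a)=(1+2a)/3$ | 0.333 | 0.667 | 1 |
| $\eta^*(a)=2^{1/3}a^{2/3}$ | 0 | 0.794 | 1.260 |
| $a^{2/3}$ (not attainable) | 0 | 0.630 | 1 |

## 4. Final remarks

Inequality (1) describes what can be guaranteed when estimation points are left open during the experiment. Its source is that one local data pattern can arise from a positive bump with noise of size $a$, or from a negative bump with noise of size $b$. An algorithm has to divide the gap between the bumps between these two explanations.

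Śliwiński (2010, Remark 6) noted that the rate of his estimate depends on the smoothness of the input density, while order statistics algorithms avoid this dependence by storing all measurements. Theorem 3(ii) needs only continuity of the density and the memory stated in Remark 1.

The results are asymptotic and assume known $\nu$ and $L$. The converse is proved for white Gaussian noise only. The attainable profiles for unknown smoothness and for other noises are not determined here.

## Appendix

## Proofs of Theorems

We first analyze the algorithm and then prove the lower bounds. Constants $C$ may depend on the system and on fixed parameters, but not on $k$. Two elementary tools are used throughout.

*Bernstein's inequality.* Let $S$ be a sum, with variance $V$, of independent centered terms that are bounded by a constant or are bounded multiples of the noise variables. Then

$$P\{|S|>s\sqrt V+Cs^2\}\le2e^{-s^2/2},\qquad (E|S|^p)^{1/p}\le C(\sqrt{pV}+p),\quad p\ge2 .$$

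*Splitting.* Suppose that the $t$-th term of a sum depends only on $(x_t,x_{t+d})$, where $d\ne0$. Grouping the terms by the parity of $\lfloor t/|d|\rfloor$ gives two sums of independent terms.

**The kernel.** The following is a known property of optimal recovery kernels. We include a proof.

**Lemma 1.** *We have $\int g>0$ and $\|K\|=r/\|g\|$. Whenever $[F]<\infty$, we also have $|\int KF-F(0)|\le(1-r)[F]$.*

*Proof.* Let $[F]\le1$ and $F(0)=1$. Take a smooth compactly supported $\chi$ equal to 1 on a large open interval around the support of $g$. Then $[(1-t)g+t\chi F]\le1$ for small $t>0$. Indeed, for two points in the interval this follows by convexity. For any other pair, the Hölder quotient of $g$ is at most $1/2$.

Minimality of $g$ now gives $\int gF\ge\|g\|^2$. The choice $F\equiv1$ shows that $\int g>0$. Put $\varrho=\|g\|^2/\int g=\|K\|\,\|g\|$. Adding constants, changing signs and scaling yield $|\int KF-F(0)|\le(1-\varrho)[F]$ in general.

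For $F(x)=c^\nu g(x/c)$, this bound and the Cauchy–Schwarz inequality give $c^\nu\le1-\varrho+\varrho c^{\nu+1/2}$ for all $c>0$. Equality holds at $c=1$, so the derivatives agree there. Hence $\varrho=r$. ■

**Removal of the dynamics.** Put $\bar\mu=E\mu(x_1)$ and $\mu^\circ=\mu-\bar\mu$, so that

$$y_t=\bar\mu+\sum_{l\ge0}\theta_l\,\mu^\circ(x_{t-l})+z_t. \tag{6}$$

Let $\mu_n^\circ(x)$ be the conditional mean of $\mu^\circ(x_1)$ given that $x_1$ lies in the same one of the $n$ intervals as $x$. Then $E\mu_n^\circ(x_1)=0$, and $\mu_n^\circ\to\mu^\circ$ uniformly.

Let $\alpha_i=\theta_i/\sum_{l\le n}\theta_l^2$. Since $\theta_0=1$, we have $|\alpha_i|\le|\theta_i|$. For $2^n<t\le2^{n+1}$ define

$$\xi_t=\sum_{i=0}^n\alpha_iz_{t+i},\qquad u_t=\sum_{i=0}^n\ \sum_{l\ge0,\ l\ne i}\alpha_i\theta_l\,(\mu^\circ-\mathbf 1_{l\le n}\mu^\circ_n)(x_{t+i-l}).$$

Note that $\operatorname{var}\xi_t\to v$ and that $u_t\to0$ uniformly.

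**Lemma 2.** *Almost surely, $w_t=\mu(x_t)+\xi_t+u_t+\mathcal O(t^{-1/2+\delta})$ for every $\delta>0$, and $\hat v\to v$.*

*Proof.* The quantities $\bar y$ and $G_i$ are built from $\mathcal O(n^2)$ averages of $\mathbf 1_B(x_t)$ and $\mathbf 1_B(x_t)y_{t+i}$, where $B$ is one of the intervals. By (6), splitting and Minkowski's inequality, each average has standard deviation $\mathcal O(2^{-n/2})$. By Chebyshev's inequality and the Borel–Cantelli lemma, all of them are eventually within $2^{-n(1/2-\delta)}$ of their means.

Each $B$ has probability at least $1/(Cn)$, and $\int(\mu_n^\circ)^2\to\int(\mu^\circ)^2>0$. Hence $\bar y$, $G_i$ and $\hat\alpha_i$ differ from $\bar\mu$, $\theta_i\mu_n^\circ$ and $\alpha_i$ by $\mathcal O(n^C2^{-n(1/2-\delta)})$, uniformly in $i$ and $x$. Substituting the latter values into (3) gives exactly $\mu(x_t)+\xi_t+u_t$, because $\sum_{i\le n}\alpha_i\theta_i=1$. Since $y_t=\mathcal O(\ln t)$ almost surely and $\delta$ is arbitrary, the first claim follows.

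Consequently, $w_t-\bar y-G_0(x_t)=\xi_t+o(1)$. The average of $\xi_t^2$ over an epoch has variance $\mathcal O(n2^{-n})$, which gives the second claim. ■

**Fluctuations.** It suffices to consider refresh times $k$. Indeed, the ratio of consecutive refresh times tends to 1, and the delay in (3) is $\mathcal O(\ln k)$. The sum of $k^{-\delta}$ over refresh times is finite for every $\delta>0$. We also have

$$\beta\asymp k^{-1/(2\nu+1)},\qquad (k\beta)^{-1/2}\asymp\beta^\nu,\qquad \kappa_M\asymp k/\ln k .$$

Write $S(W)=\sum_{\kappa_M<t\le k}W(x_t)(\xi_t+u_t)$.

**Lemma 3.** *Let $\beta\le h\le\beta\ln k$. Let $W$ be a deterministic function, bounded by $C_0$, that vanishes outside an interval of length $C_0h$. There is a sequence $\delta_k\to0$, independent of $W$ and $h$, such that for large $k$ and $2\le s\le\ln k$,*

$$P\Big\{|S(W)|>s\sqrt k\Big(\sqrt{vEW^2(x_1)}+\delta_k\sqrt h\Big)\Big\}\le3e^{-s^2/2}+k^{-3}.$$

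*Proof.* Put $\Delta_l=\sup\|\mu^\circ-\mathbf 1_{l\le n}\mu_n^\circ\|_\infty$, where the supremum is over the epochs containing some $t>\kappa_M$. By dominated convergence, $\sum_l|\theta_l|\Delta_l\to0$.

Fix $i\ne l$ and consider the corresponding part of $\sum W(x_t)u_t$. Its terms are centered. For $p=s^2$, splitting and Bernstein's inequality bound its $L^p$ norm by $C|\theta_i\theta_l|\Delta_l\,s\sqrt{kh}$. Sum over $i,l$ and apply Markov's inequality. This gives $|\sum W(x_t)u_t|\le o(1)\,s\sqrt{kh}$, except with probability $e^{-s^2}$.

Given the inputs, $\sum W(x_t)\xi_t$ is a combination of the noise variables with bounded coefficients. Its variance is

$$\sum_{t,t'}W(x_t)W(x_{t'})\operatorname{cov}(\xi_t,\xi_{t'}).$$

The covariances are bounded, and they vanish for $|t-t'|>\log_2k$. By splitting and Bernstein's inequality, the following hold except with probability $k^{-3}$:

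- the diagonal terms sum to at most $kvEW^2(x_1)+o(kh)$;
- at most $C(kh^2+\ln k)\ln k=o(kh)$ other terms are nonzero.

Bernstein's inequality, applied conditionally on the inputs, completes the proof. ■

**Proof of Theorem 1.** *Step 1: The local fit.* By uniform continuity of $f$,

$$E\Gamma_I=k\beta\,(f(x)\,\mathrm{Id}+o(1)),\qquad x\in I, \tag{7}$$

uniformly over the bins. Bernstein's inequality, Lemma 3 and the Borel–Cantelli lemma show that, almost surely for large $k$, every bin satisfies

$$\|\Gamma_I-E\Gamma_I\|+\|S(\varphi_I)\|\le C\sqrt{k\beta\ln k}.$$

The fit (4) is then a combination of the $w_t$ whose weights have a bounded absolute sum, and it reproduces polynomials of degree $\ell$. The Taylor remainder of $\mu$ and the remainder in Lemma 2 therefore contribute $\mathcal O(\beta^\nu)$. Replacing $\Gamma_I^{-1}$ by $(E\Gamma_I)^{-1}$ in the noise term costs $\mathcal O(\ln k/(k\beta))=o(\beta^\nu)$. Thus, uniformly in $x$,

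$$\tilde\mu_k=\mu+R+\mathcal O(\beta^\nu),\qquad R(x)=\varphi_I(x)^\top(E\Gamma_I)^{-1}S(\varphi_I)\ \text{ for }x\in I, \tag{8}$$

and, almost surely for large $k$,

$$\|R\|_\infty\le C\beta^\nu\sqrt{\ln k}. \tag{9}$$

*Step 2: The noise level.* Let $\mathcal H=[\beta(\ln k)^{1/(4\nu+2)},\ \beta\ln k]$, and define

$$R_h(x)=\frac1h\int_0^1K\Big(\frac{x'-x}h\Big)R(x')\,dx',\qquad N_k(x)=\sup_{h\in\mathcal H}\frac{\sqrt h\,|R_h(x)|}{\varepsilon_k(x)\|K\|}.$$

By (7), and since $\beta/h\to0$, we have $R_h(x)=S(W)/(kh)$ with a deterministic function

$$W(x')=K((x'-x)/h)/f(x)+o(1).$$

It vanishes outside an interval of length $Ch$. Hence $EW^2(x_1)\le h(\|K\|^2/f(x)+o(1))$.

For a bin $I$, cover $I\times\mathcal H$ by a grid with spacing $\beta(\ln k)^{-2/\min(\nu,1)}$. The grid has at most $(\ln k)^C$ points. At each of them apply Lemma 3 with $s=a\sqrt{2\ln k/(2\nu+1)}$.

The kernel is Hölder continuous of order $\min(\nu,1)$. Under (9), moving to the nearest grid point therefore changes $R_h(x)$ by $\mathcal O(\beta^\nu(\ln k)^{-3/2})$. The normalizing factor $\varepsilon_k(x)\|K\|/\sqrt h$ is at least $\beta^\nu/C$, and it changes by a factor $1+o(1)$.

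Call $I$ *$a$-flagged* if (9) holds and $\sup_IN_k>(1+\delta_k')a+1/\ln k$. We have shown that, for a suitable deterministic sequence $\delta'_k\to0$,

$$P\{I\text{ is }a\text{-flagged}\}\le(\ln k)^C\beta^{a^2},\qquad \frac1{2J}\le a\le\frac32. \tag{10}$$

Let $a<1$ and $d>1-a^2$. By (10), the sum of $|I|^d$ over all $a$-flagged bins at all large refresh times has finite expectation. Therefore, almost surely,

$$\dim\{x:\limsup_k N_k(x)>a\}\le1-a^2. \tag{11}$$

Using rational $a$ and monotonicity, we obtain (11) for all $a\in(0,1)$ simultaneously.

A fixed set $Q$ of upper box dimension at most $a^2$ meets at most $\beta^{-a^2-o(1)}$ bins. For $a<a'\le3/2$, almost surely none of them is $a'$-flagged for large $k$. Hence

$$\limsup_k\,\sup_QN_k\le a. \tag{12}$$

This includes the case $Q=[0,1]$, $a=1$.

*Step 3: The min–max rule.* Almost surely, $\hat\varepsilon/\varepsilon_k\to1$ uniformly. So $h_c\in\mathcal H$ for all $c\in[1/J,1]$ and large $k$. The definitions and Lemma 1 give

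$$Lh_c^\nu=c^r\hat\psi,\qquad \hat\varepsilon\,\|K\|/\sqrt{h_c}=rc^{r-1}\hat\psi .$$

For $x$ in a compact subset of $(0,1)$, the kernel windows eventually lie inside $[0,1]$. Lemma 1 and (8) then yield

$$|T_c(x)-\mu(x)|\le\tau_c(N')\,\hat\psi,\qquad N'=(1+o(1))N_k(x)+\mathcal O((\ln k)^{-r/2}).$$

For $c=(a+b)/2$, condition (1) reads

$$\eta(a)+\eta(b)\ge2c^r=\tau_c(a)+\tau_c(b).$$

Let $E_{ab}$ be the expression in braces in (5), minus $\mu(x)$, divided by $\hat\psi$. Then

$$E_{ab}\le\tau_c(N')+\eta(a)-\tau_c(a)\le\eta(a)+r(a/2)^{r-1}(N'-a)_+,$$

$$E_{ab}\ge-\tau_c(N')+\tau_c(b)-\eta(b)\ge-\eta(b)-r(b/2)^{r-1}(N'-b)_+ .$$

For every grid value $a_0$, the number $\min_a\max_bE_{ab}$ lies between $\min_aE_{aa_0}$ and $\max_bE_{a_0b}$. Consequently,

$$|\hat\mu_k(x)-\mu(x)|\le\big[\eta(a_0)+r(a_0/2)^{r-1}(N'-a_0)_+\big]\hat\psi. \tag{13}$$

Given $a\in(0,1]$, take $a_0=\lfloor aJ\rfloor/J$. Since $\eta$ is nondecreasing, (11)–(13) prove both assertions. ■

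**Proof of Theorem 3(ii).** The estimate $\mu_k^*$ differs from $\hat\mu_k$ by $o(\psi_k)$ uniformly, so it has the profile $\eta^*$.

Fix $x$. By (10) with $a=1/(2J)$, we have $N'\le1/J$ with probability tending to one. In that case (13) gives $|\hat\mu_k(x)-\mu(x)|\le\eta^*(1/J)\hat\psi$. By (8) and Lemma 3, $\tilde\mu_k(x)-\mu(x)=\mathcal O(\beta^\nu)$ in probability. Since $\beta^\nu=o(\eta^*(1/J)\psi_k)$, it follows that $\mu_k^*(x)=\tilde\mu_k(x)$ with probability tending to one. ■

**The lower bounds.** The remaining claims follow from one statement.

**Proposition 1.** *In the setting of Theorem 2, let $0\le a\le b<1$. Let $c_+>0$ and $c_-\ge0$ satisfy $c_++c_-<2((a+b)/2)^r$. For every algorithm there is an admissible nonlinearity such that, almost surely,*

$$\dim\{e\ge c_+\}\ge1-a^2\qquad\text{or}\qquad\dim\{e\ge c_-\}\ge1-b^2 .$$

*If $a=0$ and the algorithm satisfies the hypothesis of Theorem 3(i), then the second alternative holds.*

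Suppose that (1) fails for some $a\le b$. Choose $c_+>\eta(a)$ and $c_->\eta(b)$ with $c_++c_-<2((a+b)/2)^r$. The proposition, applied with slightly smaller $a$ and $b$, contradicts Definition 1. This proves Theorem 2. Theorem 3(i) is the case $a=0$, $c_-=c$, with $c_+$ small.

**Proof of Proposition 1.** Put $c=(a+b)/2$, and choose $\delta>0$ so that

$$(1+\delta)(c_++c_-)<2(1-4\delta)c^r. \tag{14}$$

Take a closed interval $Q\subset(0,1)$ around a point $x^*$, on which $f\le(1+\delta)f(x^*)$ and $\psi_k\le(1+\delta)\psi_k(x^*)$.

*Step 1: A flattened bump.* There are a compactly supported function $g_*$ and a number $\rho\in(0,1/2)$ such that:

- $[g_*]\le1-\delta$ and $\|g_*\|\le(1-\delta)\|g\|$;
- on $[-2\rho,2\rho]$, the derivative $g_*^{(\ell)}$ is constant and $g_*\ge1-3\delta$.

To construct $g_*$, integrate $g^{(\ell)}(\operatorname{sign}(x)(|x|-2\rho)_+)$ from $-\infty$ a total of $\ell$ times. The result has seminorm at most 1. To the right of a fixed compact interval it is a polynomial of degree less than $\ell$, whose coefficients vanish as $\rho\to0$. Remove this tail with a fixed smooth cutoff. The resulting function tends to $g$ uniformly, and its seminorm is at most $1+o(1)$. Multiply it by $1-2\delta$ and take $\rho$ small.

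*Step 2: A random nonlinearity.* Times $k_1<k_2<\dots$ are chosen inductively, each sufficiently large given its predecessors. Define $h_n$ and $H_n$ by

$$Lh_n^{\nu+1/2}\|g\|=c\,\varepsilon_{k_n}(x^*),\qquad H_n=Lh_n^\nu=c^r\psi_{k_n}(x^*).$$

Fix a large constant $S_0$, and call $Q$ the *core* of level 0. Pack into each core of level $n-1$ the largest possible number $D_n$ of nonoverlapping intervals of length $S_0h_n$. With each midpoint $t_j$ associate:

- the *core* $[t_j-\rho h_n,\,t_j+\rho h_n]$ of level $n$;
- the *flat zone* $[t_j-2\rho h_n,\,t_j+2\rho h_n]$;
- the bump $g_j(x)=H_ng_*((x-t_j)/h_n)$;
- an independent, uniformly distributed sign $\omega_j=\pm1$.

Set $\mu_n=\sum_j\omega_j(g_j-Eg_j(x_1))$, with the sum over level $n$, and $\mu=\sum_n\mu_n$. For large $S_0$ the bumps of one level are far enough apart that $[\mu_n]\le(1-\delta)L$.

We check that $[\mu]\le L$. Given $x\ne x'$, let $n$ be the first level at which no flat zone contains both points. Earlier levels do not contribute to $\mu^{(\ell)}(x)-\mu^{(\ell)}(x')$. Later levels contribute only if one of the points lies in a core of level $n$, and then $|x-x'|\ge\rho h_n$. Their contribution is at most $C\sum_{i>n}h_i^\gamma\le\delta L(\rho h_n)^\gamma$, provided the times grow fast enough.

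The function $\mu$ is nonconstant, because outside the cores of level 1 it differs from $\mu_1$ by a constant. Since $E\mu(x_1)=0$, it is the nonlinearity corresponding to $m=\mu/\lambda_0$. So $\mu$ is admissible for every choice of signs.

Let $\pi$ be the probability measure that gives equal mass $\Pi_n$ to all cores of level $n$. Then $\Pi_n\le C^nh_n$. An interval $B$ with $h_n\le|B|<h_{n-1}$ meets at most $C|B|/h_n$ cores of level $n$. For rapidly growing times this gives

$$\pi(B)\le|B|^{1-o(1)}\quad\text{as }|B|\to0. \tag{15}$$

*Step 3: Reduction to independent observations.* Fix $n$ and write $k,h,H$ for $k_n,h_n,H_n$. Condition on the inputs, the signs of the other levels and the randomization of the algorithm. Up to a known shift, the output vector is then $X\omega+z$. Here $\omega$ collects the signs of level $n$, and row $t$ of $X$ is $\sum_i\theta_iV_{t-i}^\top$, where

$$V_t=(g_j(x_t)-Eg_j(x_1))_j .$$

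Put $s=\sqrt{2\ln k/(2\nu+1)}$ and $A=cs$. We claim that $\|X\|\le\sigma A$ with probability tending to one as $k\to\infty$.

The vectors $V_t$ are i.i.d. and centered. The bumps have disjoint supports, so

$$\|V_t\|\le CH,\qquad EV_tV_t^\top\preceq s_0\,\mathrm{Id},\qquad s_0=(1+\delta)(1-\delta)^2c^2\varepsilon_k^2(x^*)f(x^*)\asymp H^2h .$$

Hence $\|EX^\top X\|\le ks_0\sum_i\theta_i^2=(1+\delta)(1-\delta)^2\sigma^2A^2$.

We use the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1). Let $Y_t$ be independent centered $d\times d$ matrices with $\|Y_t\|\le B_1$. Suppose that $\sum EY_tY_t^\top$ and $\sum EY_t^\top Y_t$ have norms at most $B_2$. Then

$$E\Big\|\sum Y_t\Big\|\le\sqrt{2B_2\ln2d}+\tfrac13B_1\ln2d .$$

Apply this to each centered sum $\sum_tV_{t-i}V_{t-i'}^\top$, after splitting if $i\ne i'$. We may take $B_1=CH^2$ and $B_2=CkH^2s_0$. Summing with the weights $|\theta_i\theta_{i'}|$ gives

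$$E\|X^\top X-EX^\top X\|\le C\big(H\sqrt{ks_0\ln k}+H^2\ln k\big)=o(ks_0),$$

because $kh/\ln k\to\infty$. Since $(1+\delta)(1-\delta)^2<1$, the claim follows.

When $\|X\|\le\sigma A$, the outputs can be generated in two stages. First take $U=A\omega+\zeta$, with $\zeta$ standard normal. Then form $A^{-1}XU+z'$, where $z'$ is an independent centered Gaussian vector with covariance $\sigma^2\mathrm{Id}-A^{-2}XX^\top$. This preserves the joint law of the signs and the outputs. Given $U$ and the outputs, the signs are independent, and $\omega_j$ has odds $e^{2AU_j}$.

*Step 4: Errors at one time.* Call core $j$ *ambiguous* if $A-as\le U_j\le A-as+1$. Let $q_\pm$ be the minimum of $P(\omega_j=\pm1\mid U_j)$ over this window, and put $p_\pm=q_\pm P\{j\text{ is ambiguous}\}$.

The left end of the window is at distance $as$ from $A$ and at distance $bs$ from $-A$. The posterior probabilities vary over the window by a factor of at most $e^{2A}$. Since $e^{-s^2/2}=h^{1+o(1)}$, we obtain

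$$p_+=h^{a^2+o(1)},\qquad p_-=h^{b^2+o(1)}. \tag{16}$$

If $a=0$, then $p_+$ is bounded away from zero.

Independently mark each ambiguous core with its own sign, with probability $q_{\omega_j}/P(\omega_j\mid U_j)$. Given $U$ and the outputs, the ambiguous cores then receive the marks $\pm$ independently, with probabilities $q_\pm$. Without this conditioning, all cores receive them independently, with probabilities $p_\pm$.

Put $\mu_{<n}=\sum_{i<n}\mu_i$ and $\Lambda=(1-4\delta)H-(1+\delta)c_+\psi_k(x^*)$. Call a core *low* if $\hat\mu_k\le\mu_{<n}+\Lambda$ on at least half of its $\pi$-mass, and *high* otherwise.

The sum $\sum_j\omega_jEg_j(x_1)$ has variance $\mathcal O(H^2h)$, and the later levels are uniformly $o(H)$. So, with probability tending to one, $\omega_j(\mu-\mu_{<n})>(1-4\delta)H$ on every core $j$. Define

$$F_n^\pm=\{x:|\hat\mu_k(x)-\mu(x)|>c_\pm\psi_k(x)\}.$$

A low core marked $+$ then has at least half of its mass in $F_n^+$. By (14), a high core marked $-$ has at least half of its mass in $F_n^-$.

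Since $b<1$, we have $D_np_\pm\to\infty$. The number of cores of level $n-1$ does not depend on $k$. With probability tending to one, each of them contains at least half the expected number of ambiguous cores. Among these, at least half are low or at least half are high. These labels are determined by the outputs, so Chebyshev's inequality applies to the marks, conditionally on $U$ and the outputs.

It follows that, with probability tending to one, there is a marking with the two properties below. The second comes from Bernstein's inequality and a union bound.

**(A)** For each core of level $n-1$ there is a sign $\pm$ such that at least $D_np_\pm/8$ of its subcores carry this mark and have at least half of their mass in $F_n^\pm$.

**(B)** For each sign and every $l$, any $l$ consecutive cores of level $n$ include at most $C(lp_\pm+\ln k)$ cores with this mark.

The existence of such a marking is an event determined by the signs and the estimate. Our bound on its probability does not depend on the later times, as long as they grow fast enough. Choose $k_n$ so that the event fails with probability at most $2^{-n}$. Then, almost surely, (A) and (B) hold for all large $n$. Fix such an outcome.

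*Step 5: Points with infinitely many errors.* We construct a measure $\mathfrak m$ from nested generations of cores. Generation $i$ consists of finitely many cores of one level $l_i$. Let $\Theta_i$ be the maximum of $\mathfrak m(P)/\pi(P)$ over its members $P$. Start with one core of mass 1, at a level beyond which (A) and (B) hold.

Given generation $i$, choose $n>l_i$. For each member $P$, select a sign that occurs in (A) for at least half of the cores of level $n-1$ inside $P$. Call it the *type* of $P$, and let $p$ be the corresponding $p_\pm$. Let $\mathcal M_P$ be the union of the cores of level $n$ in $P$ that carry this mark. By (A),

$$\pi(\mathcal M_P\cap F_n^{\pm})\ge\pi(P)\,p/32. \tag{17}$$

The estimate has at most countably many discontinuities and $\pi$ has no atoms. Hence the interior of the set in (17) has the same mass.

Take $l_{i+1}>n$ so large that, for every $P$, the cores of level $l_{i+1}$ inside this interior have total $\pi$-mass at least $\pi(P)p/64$. These cores form the next generation, and they share $\mathfrak m(P)$ equally. We have $\Theta_{i+1}\le64\Theta_i/\min(p_+,p_-)$, whatever $l_{i+1}$ is. So we may also require $\Theta_{i+1}\le h_{l_{i+1}}^{-1/(i+1)}$.

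Let $x$ belong to the limit set. Let $B\ni x$ be an interval with $2\rho h_{l_{i+1}}\le|B|<2\rho h_{l_i}$. It meets only one member $P$ of generation $i$, so

$$\mathfrak m(B)\le64\,\Theta_i\,p^{-1}\pi(3B\cap\mathcal M_P),\qquad \Theta_i\le|B|^{-o(1)},$$

where $3B$ is the concentric interval of triple length. Write $p=h_n^{d+o(1)}$, where $d=a^2$ or $d=b^2$ according to the type, by (16). There are two cases:

- If $|B|<h_n$, then (15) gives $p^{-1}\pi(3B)\le|B|^{1-d-o(1)}$.
- If $|B|\ge h_n$, then (B) and (15) give
$$p^{-1}\pi(3B\cap\mathcal M_P)\le|B|^{1-o(1)}+Cp^{-1}\Pi_n\ln k_n\le|B|^{1-d-o(1)}.$$

Thus the lower local dimension of $\mathfrak m$ is at least $1-b^2$ throughout the limit set. It is at least $1-a^2$ at points whose types are eventually all $+$.

At points of the latter kind, $e\ge c_+$. At the remaining points the type $-$ occurs infinitely often, so $e\ge c_-$. One of these two Borel sets has positive $\mathfrak m$-mass. By the mass distribution principle (Falconer, 2003, Chapter 4), a Borel set of positive mass on which the lower local dimension is at least $d_0$ has Hausdorff dimension at least $d_0$. This proves the stated alternative.

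Finally, let $a=0$ and assume the hypothesis of Theorem 3(i). Dominated convergence, over the signs and over $x$, gives $E\pi(F_n^+)\to0$. Hence $\pi(F_n^+)\to0$ almost surely along a subsequence. At each generation, choose $n$ far enough along this subsequence. Since $p_+$ is bounded away from zero, (17) then rules out the type $+$, and the second alternative holds.

All these conclusions hold almost surely under the joint law of the signs and the data. By Fubini's theorem, they hold almost surely for some fixed choice of signs, and hence for some fixed admissible nonlinearity. ■
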